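# THE RANK OF A RELAXING FUNCTION AND THE RATE OF NONMONOTONE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the nonmonotone Armijo rule whose reference value is the $r$-th largest of the last $M$ function values. For runs converging to a nondegenerate minimizer along continuously preconditioned gradient directions, the median rule has convergence exponent at least $c/M$ for every initial stepsize outside a locally finite set. Here $c$ is independent of $M$ and of the Armijo constant $\delta\in[0,\frac12]$. For persistently backtracking runs that need at most one halving, we find the exponent exactly, assuming nonresonance and a lower bound on $M-r$. For small $\delta$, the formula shows that on $x^2/2$ every order statistic above the median can have exponent below $\delta$ where the median has exponent at least $1/M$. Finally, on smooth strongly convex functions with gradient related directions, randomizing the trial step gives an exponent of order at least $r/(M(M+1-r))$. If the search may also expand the step and $\delta\le1/M$, this order is exact for every such function: $1/M$ for the median and $1/M^2$ for the maximum.

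**AMS Subject Classification:** 90C30, 65K05

**Key Words:** nonmonotone line search, relaxing function, median, rate of convergence

## 1. Introduction

Line search methods for minimizing a smooth function $f:\mathbb R^n\to\mathbb R$ take steps
$$x_{k+1}=x_k+\lambda_kp_k$$
along descent directions $p_k$. The stepsize is obtained by halving a trial value $\bar\lambda$ until
$$f(x_k+\lambda p_k)<R_k+\delta\lambda\nabla f(x_k)^Tp_k. \tag{1.1}$$
Armijo [1] takes $R_k=f(x_k)$. Grippo, Lampariello and Lucidi [2] take the largest of the last $M$ function values, which allows $f$ to increase.

Hendrata and Subramanian [3] call $R_k$ a *relaxing function* and propose the median of the last $M$ values. They observe that the value in any fixed position of the sorted list could be used, and they expect the best position to depend on the problem. They give no rates. Throughout this paper,
$$R_k=\text{the $r$-th largest of } f(x_k),\dots,f(x_{k-M+1}),\qquad m=M+1-r. \tag{1.2}$$
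Thus $R_k$ is also the $m$-th smallest of these values. The maximum is $r=1$ and the median is $r=m=(M+1)/2$.

Linear convergence for strongly convex $f$ was proved by Dai [4] for the maximum and by Zhang and Hager [5] for weighted averages. Complexity bounds are given in [6, 7], and recent rates for general descent schemes in [8]. Since (1.2) never exceeds the maximum of the last $m$ values, the argument for the maximum applies to every rank. It gives $f(x_k)-\min f=O(e^{-\rho k})$ with $\rho$ of order $\delta/m$. All the progress is credited to the last term of (1.1), although a customary value of $\delta$ is $10^{-4}$. The one-step rate in [8, Theorem 3.4] needs no such term, but its hypotheses force the distance to the solution set to contract at every step. It does not cover the oscillating runs produced by long trial steps, such as those studied in [9].

From this point of view the median looks like the maximum with half the memory. We ask whether it is more than that: *does the rank itself force progress that the maximum cannot guarantee?* We show that it does. To lower the maximum, one must push every value in the window down. To lower the median, it is enough that most values are not close to the current level.

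In Section 2 we work near a nondegenerate minimizer. For all $\bar\lambda$ outside a locally finite set, we remove the factor $\delta$ from the bound $\delta/m$ whenever $r$ is at least a fixed fraction of $M$. For small $\delta$ and persistently backtracking runs, the resulting order $1/m$ is exact. When one halving suffices, we compute the exponent itself under the further conditions of Theorem 2.4, and the formula exhibits a threshold at the median. In Section 3 we randomize the trial step and obtain global bounds for all ranks on strongly convex functions. Section 4 tabulates some exponents and Section 5 contains final comments. We know of no earlier rate that distinguishes the median from the maximum of the last $m$ values.

We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. The minimizer in question is placed at $0$, with $f(0)=0$. The lower and upper *exponents* of a run are
$$\underline\rho=\liminf_{k\to\infty}\frac{-\ln R_k}{k},\qquad \overline\rho=\limsup_{k\to\infty}\frac{-\ln R_k}{k},$$
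and $\rho$ denotes their common value when they agree. Since $R_k$ lies between $f_k$ and the largest value in the window, $e^{-\underline\rho}$ is the root convergence factor of $\{f_k\}$.

## 2. Order Statistics as Relaxing Functions

**Algorithm 2.1.** Let $1\le r\le M$, $\delta\in[0,\frac12]$ and $\bar\lambda>0$. Set $f_j=f_0$ for $j<0$. If $g_k=0$, stop. Otherwise let $\lambda_k$ be the largest of the numbers $2^{-j}\bar\lambda$, $j\ge0$, that satisfies (1.1) with $R_k$ given by (1.2), and set $x_{k+1}=x_k+\lambda_kp_k$.

We say that iteration $k$ *backtracks* if $\lambda_k<\bar\lambda$. Part (a) of the next lemma is the relaxing property of [3]. It shows inductively that the algorithm is well defined.

**Lemma 2.1.** *Put $M'=\min\{M,2m-1\}$ and $r'=M'+1-m$.*

(a) *If $f_{k+1}<R_k$, then $f_{k+1}\le R_{k+1}\le R_k$.*

(b) *$R_k$ is at most the $r'$-th largest of the last $M'$ values, and $r'/M'\ge\min\{r/M,\frac12\}$.*

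*Proof.* The old window has at least $m$ entries $\le R_k$ and at least $r$ entries $\ge R_k$. After one entry is replaced by $f_{k+1}$, there are at least $m$ entries $\le R_k$ and at least $r$ entries $\ge f_{k+1}$. This proves (a). Deleting entries cannot lower the $m$-th smallest one, and $r'$ equals $r$ or $m$ according as $M'$ equals $M$ or $2m-1$. This proves (b). □

The following assumption is in force for the rest of this section.

**Assumption A.** The function $f$ is $C^2$ near $0$, $\nabla f(0)=0$, and $H=\nabla^2f(0)$ is positive definite. The directions are $p_k=-A(x_k)^{-1}g_k$, where $A$ is continuous, symmetric and positive definite. The run is infinite and converges to $0$.

The matrix $B=A(0)^{-1}H$ is self-adjoint for the inner product $\frac12u^THv$, whose norm we denote by $|\cdot|$. Let $0<\mu_1<\dots<\mu_d$ be its distinct eigenvalues, let $t_i=\bar\lambda\mu_i$, and let $x^{(i)}$ be the component of $x$ in the $i$-th eigenspace. Put $\psi(t)=(1-t)^2+2\delta t$. By Taylor's theorem, for $0<\lambda\le\bar\lambda$,
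$$f_k=(1+o(1))|x_k|^2,\qquad x_{k+1}=(I-\lambda_kB)x_k+o(|x_k|), \tag{2.1}$$
$$f(x_k+\lambda p_k)-\delta\lambda g_k^Tp_k=\sum_i\psi(\lambda\mu_i)\,|x_k^{(i)}|^2+o(|x_k|^2). \tag{2.2}$$
We have $\psi(t)<1$ for $0<t<2(1-\delta)$. Since $f_k\le R_k$, any fixed $\lambda$ with $\lambda\mu_d<2(1-\delta)$ satisfies (1.1) for large $k$. In particular, let $J\ge0$ be the least integer with $2^{-J}t_d<1$. Then eventually $\lambda_k=2^{-j}\bar\lambda$ with $0\le j\le J$.

### 2.1. Remarks

1. The choice $A=I$ gives the gradient method. If $A(0)=H$ and $\bar\lambda\le1$, as for the modified Newton direction of [3], backtracking eventually stops for $\delta<\frac12$. Our results are of interest when the trial step is too long in some direction, that is, when $t_d>2$.

2. Starting with $M-1$ monotone steps, as in [3], changes none of the asymptotic statements below.

3. Even the monotone rule can be slow on a quadratic when $\delta$ is small; see [10, Section 3.4]. This happens on $x^2/2$ for $\bar\lambda$ just below $2$. Some stepsizes must therefore be excluded from any bound that is independent of $\delta$.

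### 2.2. Bounds Independent of the Armijo Constant

**Theorem 2.2.** *Fix $\theta\in(0,\frac12]$. There is a set $\mathcal E\subset(0,\infty)$, depending only on $\theta$ and the $\mu_i$ and finite in every bounded interval, with the following property. For $\bar\lambda\notin\mathcal E$ there is $c>0$, depending only on $\theta$, $\bar\lambda$ and the $\mu_i$, such that*
$$\underline\rho\ge c/m\qquad\text{whenever } r\ge\theta M \text{ and } 0\le\delta\le\tfrac12 .$$
*In particular, $\theta=\frac12$ gives $\underline\rho\ge c/M$ for the median.*

*Proof.* Let $K=\lceil2d/\theta\rceil$. For a word $(j_1,\dots,j_K)\in\{0,\dots,J\}^K$ and integers $1\le l_1<\dots<l_d\le K$, put
$$P_\alpha(s)=\prod_{l=1}^{l_\alpha}(1-2^{-j_l}s)^2,\qquad \Delta(\bar\lambda)=\det\big[P_\alpha(\bar\lambda\mu_i)-1\big]_{\alpha,i=1}^d .$$
In the polynomial $\Delta$, the coefficient of $\bar\lambda^{2(l_1+\dots+l_d)}$ is a positive multiple of $\det[\mu_i^{2l_\alpha}]$. This determinant is nonzero because, by Descartes' rule, a nonzero polynomial with at most $d$ terms cannot have $d$ positive roots. Hence $\Delta\not\equiv0$.

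Let $\mathcal E$ consist of those $\bar\lambda$ that are roots of one of the finitely many polynomials $\Delta$ belonging to $J=J(\bar\lambda)$. As $J$ is bounded on bounded intervals, $\mathcal E$ is finite in each of them.

Let $\bar\lambda\notin\mathcal E$. All the matrices above are then nonsingular. So there is $\varepsilon\in(0,\frac14]$ such that, for each of them and every probability vector $w$,
$$\max_\alpha\Big|\sum_iw_iP_\alpha(t_i)-1\Big|\ge3\varepsilon .$$
Take the word describing the $K$ steps that follow $x_k$, and take $w_i=|x_k^{(i)}|^2/|x_k|^2$. By (2.1),
$$f_{k+l_\alpha}/f_k=\sum_iw_iP_\alpha(t_i)+o(1).$$
For large $k$, one of these $d$ ratios therefore differs from $1$ by more than $2\varepsilon$. The ratio of two numbers in an interval $((1-\varepsilon)y,y]$ differs from $1$ by less than $2\varepsilon$. We conclude:

$(*)$ *Among any $K$ consecutive, sufficiently late function values, at most $d$ lie in any one interval $((1-\varepsilon)y,y]$.*

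Let $N$ be the multiple of $M'$ with $K\le N<K+M'$. Suppose that $R_{k+N}>(1-\varepsilon)R_k$ for some large $k$. Divide $f_{k+1},\dots,f_{k+N}$ into blocks of length $M'$. By Lemma 2.1, each block contains at least $r'\ge\theta M'$ values in $((1-\varepsilon)R_k,R_k]$. Counting these values by $(*)$ gives
$$\theta N\le d\lceil N/K\rceil<2dN/K\le\theta N,$$
a contradiction. Hence $R_{k+N}\le(1-\varepsilon)R_k$ for all large $k$. Since $N<(K+2)m$, we may take $c=\varepsilon/(K+2)$. □

The order $1/m$ cannot be improved as long as the line search keeps working.

**Theorem 2.3.** *Suppose that no $t_i$ belongs to $\{2,4,8,\dots\}$. Choose $\delta_0\in(0,\frac12]$ so that no $t_i$ lies in $[2(1-\delta_0),2]$. There is $C$, depending only on $\delta_0$ and the $t_i$, such that $\overline\rho\le C/m$ for all $M$, $r$ and $\delta\le\delta_0$, for every run that backtracks infinitely often.*

*Proof.* Write $x_k=s_k+u_k$, where $s_k$ collects the components with $t_i<2$ and $u_k$ those with $t_i>2$. There are constants $\gamma_1<1\le\Gamma$, independent of $\delta\le\delta_0$, such that $\psi(t_i)\le\gamma_1$ in the first group and $\psi(t_i)\le\Gamma$ in the second. Also $|x_k|^2\le(1+o(1))R_k$.

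*Case 1. Iteration $k$ backtracks.* By (2.2),
$$R_k\le\gamma_1R_k+\Gamma|u_k|^2+o(R_k),$$
so $|u_k|^2\ge(1-\gamma_1)R_k/(2\Gamma)$ for large $k$. None of the finitely many factors $1-2^{-j}t_i$ with $t_i>2$ and $j\le J$ vanishes. Hence (2.1) gives
$$|u_{k+1}|^2\ge\beta R_k \tag{2.3}$$
with $\beta\in(0,1)$ depending only on $\delta_0$ and the $t_i$.

*Case 2. Iteration $k$ does not backtrack, and (2.3) holds at $k-1$.* Then $|u_k|^2\ge\beta R_k$. The components of $u_k$ are multiplied by factors of modulus $t_i-1>1$, with a total error $o(\sqrt{R_k})$. So (2.3) holds at $k$, provided $k$ is large.

It follows that (2.3), and with it $f_{k+1}\ge\frac12\beta R_k$, holds for all large $k$. In the window at time $k+m$, only $m-1$ indices exceed $k+1$. One of its $m$ smallest entries is therefore some $f_j$ with $j\le k+1$, and
$$R_{k+m}\ge f_j\ge\tfrac12\beta R_{j-1}\ge\tfrac12\beta R_k . \tag{2.4}$$
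We may take $C=\ln(2/\beta)$. □

### 2.3. The Exact Exponent

For $2<t<4$ define
$$a=2\ln(t-1),\quad b=-2\ln\Big(\frac t2-1\Big),\quad \ell=a+b,\quad \omega=\frac b\ell,\quad \eta=\frac1\ell\ln\Big(1+\frac{2\delta t}{(t-1)^2}\Big).$$
Along an eigendirection with $t_i=t$, a full step raises $\ln f$ by $a$ and a half step lowers it by $b$. We have $0<\omega<1$ and $0\le\eta<1$.

Call $t$ *nonresonant* if $j\omega-\eta\notin\mathbb Z$ for $1\le j\le M$. The equation $j\omega-\eta=i$ requires $0\le i<j$ and is equivalent to
$$(t/2-1)^{2(j-i)}(t-1)^{2i-2}\psi(t)=1 .$$
Thus only finitely many $t$ are resonant for given $M$ and $\delta$.

**Theorem 2.4.** *Let $\delta\le\delta_0$ with $\delta_0\in(0,\frac12]$, and suppose that every $t_i$ lies in $(0,2(1-\delta_0))\cup(2,4(1-\delta_0))$. There is $m_0$, depending only on $\delta_0$ and the $t_i$ and equal to $1$ if all $t_i>2$, with the following property. If $m\ge m_0$ and the run backtracks infinitely often, then $|x_k^{(i)}|/|x_k|\to1$ for some $i$ with $t=t_i>2$. If this $t$ is nonresonant, the proportion of full steps tends to*
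$$\nu=\max\Big\{0,\ \text{the $r$-th largest of }\ \frac{\lfloor j\omega-\eta\rfloor}{j},\ 1\le j\le M\Big\},$$
*and*
$$\rho=b-(a+b)\,\nu . \tag{2.5}$$

*Proof.* Since $t_d/2<2(1-\delta)$, eventually only full and half steps occur. We use the notation of the preceding proof.

*Step 1. One eigenspace dominates.* Let $\gamma<1$ bound $|1-t_i|$ and $|1-t_i/2|$ for all $t_i<2$, with $\gamma=0$ if there are none. Let $m_0$ be the least positive integer with $\gamma^{2m_0}<\beta/2$. By (2.1) and (2.4), the bounded sequence $\xi_k=|s_k|/\sqrt{R_k}$ satisfies
$$\xi_{k+m}\le\gamma^m(2/\beta)^{1/2}\xi_k+o(1).$$
Hence $\xi_k\to0$, and (2.3) gives $s_k=o(|u_k|)$.

Now split $u_k=u_k'+u_k''$ at a gap between two consecutive eigenvalues $t_i>2$, with $u_k''$ above the gap. Both $t-1$ and $t/2-1$ are positive and increasing on $(2,4)$. Consequently
$$|u''_{k+1}|\ge\alpha_k|u_k''|-o(|u_k|),\qquad |u'_{k+1}|\le\tau\alpha_k|u'_k|+o(|u_k|),$$
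where $\tau<1$ and $\inf\alpha_k>0$. Put $\zeta_k=|u_k'|/|u_k''|$. For any fixed $Q>0$, we have $\zeta_{k+1}\le\tau\zeta_k+o(1)$ at the indices where $\zeta_k\le Q$. So either $\zeta_k\to\infty$, or $\zeta_k$ eventually stays below some $Q$ and then tends to $0$. This holds at every gap, so one eigenspace dominates. Let $t$ be the corresponding $t_i$.

*Step 2. An integer recursion.* Let $N_k$ count the full steps before $x_k$, and put $z_k=\ell^{-1}\ln f_k$. Step 1 and (2.1) give
$$z_{k+1}-z_k=N_{k+1}-N_k-\omega+o(1). \tag{2.6}$$
Write $[v_j]_r$ for the $r$-th largest of $v_1,\dots,v_M$. By (2.2), the full step is accepted exactly when
$$z_k+1-\omega+\eta+o(1)<[z_{k+1-j}]_r .$$
By (2.6), this is the condition
$$N_k+1+o(1)<[N_{k+1-j}+j\omega-\eta]_r .$$
Nonresonance keeps the right side at a fixed positive distance from $\mathbb Z$. With $e_j=\lfloor j\omega-\eta\rfloor$, the condition for large $k$ is therefore $N_k+1\le[N_{k+1-j}+e_j]_r$. In other words,
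$$N_{k+1}=\operatorname{median}\big\{N_k,\ N_k+1,\ [N_{k+1-j}+e_j]_r\big\}. \tag{2.7}$$

*Step 3. Solution of the recursion.* We use the comparison argument familiar from the theory of min-max functions [11]. As a function of real arguments, the right side of (2.7) is nondecreasing and commutes with the addition of a constant. Any two real solutions therefore remain a bounded distance apart.

We claim that $k\mapsto\nu k$ is a solution. Note that $0\le\nu\le\omega<1$. If $\nu=[e_j/j]_r$, then $[e_j-j\nu]_r=0$, because $e_j-j\nu$ has the sign of $e_j/j-\nu$. The third entry of the median is then $\nu(k+1)$, which lies between the other two. If instead $[e_j/j]_r<0$, then $\nu=0$ and $[e_j]_r<0$, so the median is $0$. This proves the claim.

Thus $N_k=\nu k+O(1)$. Summing (2.6) gives $z_k=(\nu-\omega)k+o(k)$. Since $R_k$ is one of the last $M$ values, (2.5) follows. □

For $f(x)=x^2/2$, $A=1$, $x_0\ne0$, $\delta>0$ and $2<\bar\lambda<4(1-\delta)$, the run converges by the usual argument [2, 4]. It backtracks infinitely often, since full steps increase $|x|$. Formula (2.5) then holds for all $M$ and $r$, with $t=\bar\lambda$, whenever $t$ is nonresonant.

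**Corollary 2.5.** *Let $\rho$ be given by (2.5).*

(a) *If $r\ge(M+1)/2$, then $\rho\ge\min\{a,b\}/(2m-1)$. In particular $\rho\ge1/M$ for $2.9<t<3$, whatever $\delta$ is.*

(b) *If $r\le M/2$ and $0<\delta\le\frac1{10}$, then $\rho<\delta$ for all nonresonant $t$ in some open subinterval of $(2.9,3)$.*

(c) *Fix $t$ and $\delta$ so that $\omega$ is irrational and no $j\omega-\eta$, $j\ge1$, is an integer. As $M\to\infty$,*
$$M\rho\to\ell(1+2\eta)\ \text{ for the median},\qquad M\rho\to\ell\eta\le4\delta\ \text{ for the maximum}.$$

*Proof.* Put $y_j=j\omega-e_j\in[\eta,1+\eta)$. Then (2.5) reads
$$\rho=\ell\min\{\omega,\ \text{the $m$-th largest of } y_j/j,\ 1\le j\le M\}.$$

(a) We have $y_1\ge\omega$ and $y_{j+1}-y_j\in\{\omega,\omega-1\}$. Hence each of the pairs $\{2,3\},\dots,\{2m-2,2m-1\}$ contains an index with $y_j\ge\min\{\omega,1-\omega\}$. Together with $j=1$, this gives $m$ such indices, all at most $2m-1\le M$. The bound follows. On $(2.9,3)$ both $a$ and $b$ exceed $1$.

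(b) The function $\psi(t)(t/2-1)^2$ is increasing on $(2,4)$ and equals $1$ at some $t_\delta\in(2.9,3)$. For $t<t_\delta$ we have $b-a>\ell\eta$, that is, $2\omega-\eta>1$. Hence $e_j/j\ge\frac12$ for every even $j$. There are at least $r$ even indices, so $\nu\ge\frac12$ and $\rho\le(b-a)/2$. At $t=t_\delta$,
$$\frac{b-a}2=\frac{\ell\eta}2\le\frac{\delta t}{(t-1)^2}<\delta .$$
By continuity, $\rho<\delta$ for $t$ slightly below $t_\delta$.

(c) By Weyl's theorem [12], the points $(j/M,\,y_j-\eta)$, $1\le j\le M$, become uniformly distributed in the unit square. The proportion of indices with $y_j/j\le\sigma/M$ therefore tends to the area of
$$\{(u,y)\in[0,1]^2:\ \eta+y\le\sigma u\}.$$
This area is continuous and strictly increasing for $\sigma\ge\eta$. It equals $0$ at $\sigma=\eta$ and $\frac12$ at $\sigma=1+2\eta$. Since always $y_j/j\ge\eta/M$, both limits follow. Finally, $\ell\eta\le2\delta t/(t-1)^2\le4\delta$. □

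Parts (a) and (b) locate a threshold. The median is the highest order statistic that cannot be trapped in a slowly decaying cycle of alternating full and half steps. Part (c) shows that Theorem 2.2 has no analogue for the maximum: in that case the factor $\delta$ in the classical bound is necessary.

## 3. Randomized Trial Steps

The constant in Theorem 2.2 may be small when $d$ is large. We now obtain explicit global bounds, with no exceptional stepsizes, by drawing one random number per iteration.

Let $f$ be $\mu$-strongly convex on $\mathbb R^n$ with $L$-Lipschitz gradient. Let $U_0,U_1,\dots$ be independent and uniform on $[0,1)$, and let $\mathcal F_k=\sigma(U_0,\dots,U_{k-1})$. Assume that $x_0\neq0$, that $p_k$ is $\mathcal F_k$-measurable, and that
$$g_k^Tp_k\le-c_1\|g_k\|^2,\qquad\|p_k\|\le c_2\|g_k\|$$
with constants $c_1,c_2>0$.

**Algorithm 3.1.** Proceed as in Algorithm 2.1, but let $\lambda_k$ be the largest of the numbers $2^{U_k-j}\bar\lambda$, $j\ge0$, that satisfies (1.1). In the *expanding* version, $j$ ranges over $\mathbb Z$, so that an acceptable trial step is doubled for as long as it remains acceptable, as in [9].

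For the expanding version, $\bar\lambda$ is to be read as $\infty$ in the minima below. Almost surely neither version terminates, since $\lambda_k$ has a conditional density.

**Theorem 3.1.** *Let $0\le\delta\le\frac12$, $\lambda_*=\min\{2\bar\lambda,\,c_1/(2Lc_2^2)\}$ and $q=\frac12\lambda_*c_1\mu$.*

(a) *For both versions,*
$$\mathbb E[R_{k+M'}\mid\mathcal F_k]\le\Big(1-\frac{q\,r'}{2(M'+1)}\Big)R_k,\qquad\text{and almost surely}\quad\underline\rho\ge\frac q8\cdot\frac r{mM}.$$

(b) *For the expanding version there is $C$, depending only on $\mu$, $L$, $c_1$ and $c_2$, such that almost surely*
$$\overline\rho\le C\Big(\frac\delta m+\frac r{mM}\Big).$$

*Proof.* (a) The function
$$h(\lambda)=R_k+\delta\lambda g_k^Tp_k-f(x_k+\lambda p_k)$$
is concave, with $h(0)\ge0$ and $h'(0)>0$. The acceptable steps form a bounded interval $(0,\Lambda)$, and $h(\Lambda)=0$. Put $\Lambda'=\min\{\Lambda,2\bar\lambda\}$. Then $\lambda_k=2^{-W_k}\Lambda'$, where $W_k$ is uniform on $[0,1]$ given $\mathcal F_k$. In particular, the $W_k$ are independent.

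We have $q\le1$, because $c_1\le c_2$ and $\mu\le L$. The Lipschitz condition and the inequality $\|g_k\|^2\ge2\mu f_k$ give
$$h(\lambda_*)\ge R_k-f_k+\tfrac14\lambda_*|g_k^Tp_k|\ge R_k-f_k+qf_k\ge qR_k .$$
Hence $\lambda_*\le\Lambda'$. If $\lambda_k\ge\lambda_*$, concavity on $[\lambda_*,\Lambda']$ gives $h(\lambda_k)\ge(1-2^{-W_k})h(\lambda_*)$. If $\lambda_k<\lambda_*$, concavity on $[0,\lambda_*]$ gives $h(\lambda_k)\ge\frac12h(\lambda_*)$. Since $1-2^{-W_k}\ge W_k/2$, in either case
$$f_{k+1}\le R_k-h(\lambda_k)\le(1-\tfrac12qW_k)R_k .$$

By Lemma 2.1, $R_{k+M'}\le(1-\frac12qW)R_k$, where $W$ is the $r'$-th smallest of $W_k,\dots,W_{k+M'-1}$. The mean of $W$ is $r'/(M'+1)$, which proves the first assertion. The strong law of large numbers, applied to disjoint blocks, gives
$$\underline\rho\ge\frac{qr'}{2M'(M'+1)}\ge\frac{qr}{8mM}.$$
The last inequality is immediate both for $M'=M\le2m-1$ and for $M'=2m-1$.

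(b) Now $\Lambda'=\Lambda$. Put $D_k=\ln(R_k/f_{k+1})$ and $\kappa=L/\mu$. The constants $C_i$ below depend only on $\mu$, $L$, $c_1$ and $c_2$.

The segment from $x_k$ to $x_k+\Lambda p_k$ lies in the level set $\{f\le R_k\}$. This set has diameter at most $2\sqrt{2R_k/\mu}$, and $\|\nabla f\|\le\sqrt{2LR_k}$ on it. From $h(\Lambda)=0$ we obtain
$$1-e^{-D_k}=\frac{f(x_k+\Lambda p_k)-f_{k+1}+\delta\Lambda|g_k^Tp_k|}{R_k}\le4\sqrt\kappa\,(W_k+\delta). \tag{3.1}$$

Next, $\Lambda\ge\lambda_*$ and $\|p_k\|\ge c_1\mu\|x_k\|$, so $\|x_k\|\le C_1\Lambda\|p_k\|$. Together with $h(\Lambda)=0$, this gives $R_k\le C_2\Lambda^2\|p_k\|^2$. On the other hand,
$$f_{k+1}\ge\tfrac\mu2\|x_k+\lambda_kp_k\|^2\ge\tfrac\mu2\Lambda^2\|p_k\|^2(2^{-W_k}-\tau_k)^2$$
for an $\mathcal F_k$-measurable number $\tau_k$. Since $2^{-W_k}$ has a bounded density,
$$\mathbb P(D_k>y\mid\mathcal F_k)\le C_3e^{-y/2}. \tag{3.2}$$

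We claim that, for a sufficiently large $C_4$ and all $y\ge0$,
$$\mathbb P\big(D_k>C_4(\delta+y)\mid\mathcal F_k\big)\le e^{-y}.$$
If $\delta+y\le1/(8\sqrt\kappa)$, then (3.1) shows that $W_k\le y$ implies $D_k\le8\sqrt\kappa(\delta+y)$, and the claim follows from $1-y\le e^{-y}$. Otherwise it follows from (3.2). By the conditional quantile coupling, we may therefore assume that
$$D_k\le C_4(\delta+E_k),$$
where the $E_k$ are independent exponential variables of mean $1$.

*Case 1. $r>M/4$.* Let $S_k$ be the sum of the logarithms of the $m$ smallest of all the values $f_{1-M},\dots,f_k$. The largest of these $m$ values is at most $R_k$. Hence $S_k\le m\ln R_k$ and $S_k-S_{k+1}\le D_k$. Summing and applying the strong law,
$$\overline\rho\le C_4(\delta+1)/m\le4C_4(\delta+r/M)/m .$$

*Case 2. $r\le M/4$.* Let $N=\lfloor M/2\rfloor$, so that $N\ge2r$ and $N\ge M/3$. For $k\le j<k+N$, the value $f_{j+1}$ is in the window at time $k+2N$, and $f_{j+1}\ge R_{k+N}e^{-D_j}$. Therefore
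$$R_{k+2N}\ge R_{k+N}\,e^{-C_4(\delta+E)},$$
where $E$ is the $r$-th smallest of $E_k,\dots,E_{k+N-1}$. The mean of $E$ is $\sum_{i=0}^{r-1}(N-i)^{-1}\le2r/N$. The strong law gives
$$\overline\rho\le C_4(\delta+2r/N)/N\le18C_4(\delta+r/M)/m .\qquad\square$$

For the gradient direction with $\bar\lambda\ge1/(4L)$, part (a) says that the median rule multiplies $\mathbb E R_k$ by at most $1-\mu/(16L)$ every $M$ iterations, even if $\delta=0$.

For the expanding version with $\delta\le r/M$, the two bounds agree up to constants, for every admissible $f$ and every admissible choice of directions. If $\delta\le1/M$, the median thus has exponent of order $1/M$, and the maximum has exponent of order $1/M^2$. The latter order also holds for the maximum of the last $(M+1)/2$ values, which coincides with the median along a decreasing sequence.

## 4. Numerical Comparisons

Table 1 lists exponents for $f(x)=x^2/2$ with $\delta=10^{-4}$, using the two window lengths tested in [3]. The entries are evaluations of (2.5), not results of simulation. The proportion $\nu$ of full steps is given in parentheses.

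| $\bar\lambda$ | Monotone | Median, $M=5$ | Maximum, $M=5$ | Median, $M=11$ | Maximum, $M=11$ |
|---|---|---|---|---|---|
| 2.5 | 2.773 (0) | 0.622 (3/5) | 0.085 (3/4) | 0.384 (2/3) | 0.085 (3/4) |
| 2.9 | 1.597 (0) | 0.445 (2/5) | 0.157 (1/2) | 0.157 (1/2) | 0.026 (6/11) |
| 2.99 | 1.406 (0) | 0.293 (2/5) | 0.015 (1/2) | 0.142 (5/11) | 0.015 (1/2) |
| 3.5 | 0.575 (0) | 0.575 (0) | 0.094 (1/5) | 0.231 (1/7) | 0.040 (2/9) |

Table 1: Exact exponents

For $M=11$ the median accepts the full step almost as often as the maximum does, yet its exponent is between four and ten times as large. The row $\bar\lambda=2.99$ shows the alternating cycle of Corollary 2.5(b).

## 5. Concluding Remarks

Our theorems measure what memory costs when the trial step is too long. They do not measure what it gains in curved valleys or with well-chosen trial steps, and in Table 1 the monotone rule is never beaten. The choice of $M$ thus remains dependent on the problem, as anticipated in [3]. For a given $M$, however, the rank has a definite effect. In the settings above, the median has a guaranteed exponent of order $1/M$ without help from the sufficient decrease term, and the maximum does not.

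We have not found the exact exponent when several halvings can occur. In that case several eigenspaces may remain active, and the reduction to the scalar recursion (2.7) is no longer available.
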